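\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\LQRE}{\mathrm{LQRE}}
\newcommand{\SRE}{\mathrm{SRE}}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\fosd}{>_{\mathrm{FOSD}}}

\title{Monotonicity and Marginal Bracketing in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
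\maketitle

\begin{abstract}
We study anonymous, distribution-monotone solution concepts for finite games with at least two players. We assume that solutions of two unrelated games can always be coupled, not necessarily independently, into a solution of the game in which both are played. Every such concept refines either a statistic response equilibrium, or the equilibrium of a fixed heterogeneous population whose members respond to combinations of the minimum, maximum and mean of their payoffs. This extends the main theorem of Sandomirskiy, Sung, Tamuz and Wincelberg, who require independent coupling. It also proves a sharpened form of their conjecture, in which part of the population may best respond exactly.
\end{abstract}

\section{Introduction}

Suppose that a subject, drawn at random from a pool, plays two unrelated games in one laboratory session. Some subjects are careful and others are not, so a mistake in the first game makes a mistake in the second more likely. An analyst may well expect the prediction for each game to be unaffected by the presence of the other. She has less reason to expect the two choices to be independent.

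\citet*{SSTW}, henceforth SSTW, say that a solution concept permits \emph{bracketing} if the independent product of solutions of two games solves the composite game. Their main theorem combines this axiom with anonymity and with distribution-monotonicity, under which a stochastically dominated action is never more likely than an action dominating it. The conclusion is that the solution concept refines a \emph{statistic response equilibrium} (SRE): all players best respond, or logit respond with a common precision, to one monotone additive statistic of their payoffs.

The subject pool above violates bracketing. In their concluding section, SSTW propose requiring only that \emph{some} coupling of the two solutions solves the composite game. We call this axiom \emph{marginal bracketing}. They conjecture that it leaves only mixtures of logit quantal response equilibria (LQRE) and the analogous mixtures of SREs. We settle this question for any fixed number $n\geq2$ of players. Their other axioms are kept as they are, and none are added.

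Our first result concerns expectation-monotonicity, under which actions are ranked by their expected payoffs. With anonymity and marginal bracketing, it implies that each player draws a logit precision from a distribution on $[0,\infty]$ that is the same in all games (Theorem~\ref{th_mean}).

Our main result assumes only distribution-monotonicity, anonymity and marginal bracketing (Theorem~\ref{th_main}). It shows that the solution concept refines either an SRE or a \emph{mixed Min-Max-Mean equilibrium}. In the latter, each player draws both a precision and a statistic, and the statistic is always a weighted average of the minimum, the maximum and the mean. Conversely, every member of either family has a refinement satisfying the axioms.

The theorem combines two findings. The first is that behavior is generated by a single distribution over precisions and statistics. This is the conjecture of SSTW, with infinite precision allowed. The second, which goes beyond the conjecture, is that any heterogeneity at all excludes every statistic outside the Min-Max-Mean family. A heterogeneous opponent correlates his actions across unrelated games, and so creates correlated risks, on which the other statistics are not additive. For instance, the axioms allow players who logit respond with a common precision to a risk-averse CARA certainty equivalent. They do not allow such players to have two different precisions.

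\subsection{Related literature}

The closest work is SSTW. Our Theorems~\ref{th_mean} and~\ref{th_main} extend their Theorems~1 and~2. They also introduce the homogeneous Min-Max-Mean equilibria, which they derive from scale-invariance and interiority. Here the same statistics are singled out by heterogeneity. Other axiomatizations of solution concepts include \citet{PT} and \citet{BB} for Nash equilibrium, and \citet{Brandl} for correlated equilibrium. In contrast to the last of these, different players randomize independently in our setting.

For a single decision maker, \citet*{IID} show that consistency of marginals characterizes random coefficients logit, and we borrow their idea of applying de Finetti's theorem to many copies of a decision problem. Their choice rules are single-valued and continuous, and give equal probabilities to actions with equal outcomes. We assume none of this. More importantly, outcomes in their model are exogenous, whereas in a game the solution concept itself determines how a player's risks are correlated. Logit equilibria with heterogeneous precision were studied by \citet*{RPC}; see also \citet{Golman}.

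Monotone additive statistics were characterized by \citet*{MPST}. Adding independent noise to create stochastic dominance is a technique from \citet*{PST} and \citet{MPST}, and \citet{Fritz} relates it to algebraic positivity theorems. We use a version with binomial noise that follows from a theorem of P\'olya. Our restriction on heterogeneous populations resembles the ``collapse to the mean'' of law-invariant functionals \citep*{BKMS,Liebrich}. Here additivity is needed only for the correlations that arise in equilibrium, and the minimum and maximum survive.

\section{Solution Concepts and Axioms}

We use the framework of SSTW. Fix $n\geq 2$ players. A game $G=(A,u)$ has a finite set of action profiles $A=\prod_iA_i$ and payoffs $u_i\colon A\to\R$. Action labels come from an infinite set that is closed under pairing. A \emph{solution concept} $S$ maps every game $G$ to a nonempty set $S(G)\subseteq\prod_i\Delta A_i$. It is a \emph{refinement} of a correspondence $S'$ if $S(G)\subseteq S'(G)$ for all $G$.

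A \emph{lottery} is a random variable with finitely many real values. Summands are independent only when we say so. We write $u_i(a_i,p_{-i})$ for the lottery that $a_i$ yields against $p_{-i}$. We write $X\fosd Y$ if $\P(X>z)\geq\P(Y>z)$ for all $z$, with strict inequality for some $z$.

\begin{definition}
$S$ satisfies \emph{distribution-monotonicity} if, for all games $G$, solutions $p\in S(G)$, players $i$ and actions $a_i,b_i$,
\[
u_i(a_i,p_{-i})\fosd u_i(b_i,p_{-i})\qquad\text{implies}\qquad p_i(a_i)\geq p_i(b_i).
\]
\end{definition}

The \emph{composite} $G\otimes H$ of $G=(A,u)$ and $H=(B,v)$ has action sets $A_i\times B_i$ and payoffs $u_i(a)+v_i(b)$. We say that $S$ permits \emph{bracketing} if $p\in S(G)$ and $q\in S(H)$ imply $(p_i\times q_i)_i\in S(G\otimes H)$. Our axiom is weaker.

\begin{definition}
$S$ permits \emph{marginal bracketing} if for all $p\in S(G)$ and $q\in S(H)$ there is an $r\in S(G\otimes H)$ such that each $r_i$ has marginals $p_i$ and $q_i$.
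\end{definition}

The coupling may depend in any way on the games and on the solutions. In particular, the axiom says nothing about the joint distribution of a player's payoffs from $G$ and from $H$.

\begin{definition}
$S$ satisfies \emph{anonymity} if permuting the players in a game and in one of its solutions always gives a solution of the permuted game.
\end{definition}

\section{Expectation-Monotonicity and Mixed Logit Equilibria}\label{sec_mean}

We begin with a stronger monotonicity axiom, for which the answer is simpler.

\begin{definition}
$S$ satisfies \emph{expectation-monotonicity} if, in every solution $p$ of every game, $\E[u_i(a_i,p_{-i})]>\E[u_i(b_i,p_{-i})]$ implies $p_i(a_i)\geq p_i(b_i)$.
\end{definition}

Let $U\colon A_i\to\R$. For $\lambda\in[0,\infty)$, the \emph{$\lambda$-response} to $U$ is the mixed strategy proportional to $\exp(\lambda U)$. An \emph{$\infty$-response} is any mixed strategy supported on the maximizers of $U$. For a probability measure $\nu$ on $[0,\infty]$, let $\LQRE_\nu(G)$ be the set of profiles $p$ such that, for each $i$,
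\[
p_i=\int p_i^\lambda\dd\nu(\lambda),
\]
where $p_i^\lambda$ is measurable in $\lambda$ and is a $\lambda$-response to $a_i\mapsto\E[u_i(a_i,p_{-i})]$. Point masses give Nash equilibrium and the logit equilibria of \citet{MP}.

\begin{theorem}\label{th_mean}
If $S$ permits marginal bracketing and satisfies expectation-monotonicity and anonymity, then $S$ is a refinement of $\LQRE_\nu$ for some probability measure $\nu$ on $[0,\infty]$. Conversely, every $\LQRE_\nu$ is a solution concept satisfying these axioms.
\end{theorem}

The proof is in Appendix~\ref{ap_theorems}. Populations that contain both finite and infinite precisions cannot be omitted. If $\nu$ puts mass $1/2$ on each of $0$ and $\infty$, then the higher of two sure payoffs is chosen with probability $3/4$, whatever the gap between them. Neither exact best response nor a mixture of finite precisions behaves in this way.

The converse rests on the additivity of expectations. A player draws her precision once and uses it in both components of $G\otimes H$. This correlates her two actions, but the other players' expected payoffs do not depend on the correlation.

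\section{Distribution-Monotonicity and Mixed Statistic Response Equilibria}

Let $\Rb=[-\infty,\infty]$. For a lottery $X$, let $K_t[X]=\frac1t\log\E[\ee^{tX}]$, extended continuously to $t=-\infty,0,\infty$, where it equals the minimum, mean and maximum of $X$. For a probability measure $\mu$ on $\Rb$, let
\[
\Phi_\mu[X]=\int_{\Rb}K_t[X]\dd\mu(t).
\]
These are the \emph{monotone additive statistics} of \citet{MPST}. They are monotone in first-order dominance and additive for independent lotteries.

A \emph{type} is a pair $\tau=(\lambda,\mu)\in[0,\infty]\times\Delta\Rb$, where $\Delta\Rb$ has the weak topology. When $\lambda=0$ the statistic is irrelevant, and we require $\mu=\delta_0$.

\begin{definition}
Let $\nu$ be a Borel probability measure on types. A profile $p$ belongs to $\SRE_\nu(G)$ if, for each player $i$,
\[
p_i=\int p_i^\tau\dd\nu(\tau),
\]
where $p_i^\tau$ is measurable in $\tau=(\lambda,\mu)$ and is a $\lambda$-response to $a_i\mapsto\Phi_\mu[u_i(a_i,p_{-i})]$.
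\end{definition}

The SREs of SSTW correspond to point masses $\nu$. They are $\LQRE_{\lambda\Phi}$ for $\lambda<\infty$, and $\Nash_\Phi$ for $\lambda=\infty$ and $\mu(\{\pm\infty\})=0$. SSTW show that these are nonempty in every game, permit bracketing, and satisfy distribution-monotonicity and anonymity. Marginal bracketing admits a second family.

\begin{definition}
$\SRE_\nu$ is a \emph{mixed Min-Max-Mean equilibrium} if $\nu(\lambda<\infty)>0$ and $\mu(\{-\infty,0,\infty\})=1$ for $\nu$-almost every type.
\end{definition}

Since some types have finite precision, every action is played with positive probability. The worst and best payoffs of an action then add across the components of a composite game, however the opponents correlate their actions.

\begin{proposition}\label{pr_exist}
Every mixed Min-Max-Mean equilibrium $\SRE_\nu$ has a refinement that is a solution concept, permits marginal bracketing, and satisfies distribution-monotonicity and anonymity. If $\nu(\lambda<\infty)=1$, then $\SRE_\nu$ itself has these properties.
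\end{proposition}

The proof is in Appendix~\ref{ap_exist}. The refinement serves only to break the ties of exact best responders who ignore the mean. Our main result is that there are no further possibilities.

\begin{theorem}\label{th_main}
If $S$ permits marginal bracketing and satisfies distribution-monotonicity and anonymity, then $S$ is a refinement of an SRE or of a mixed Min-Max-Mean equilibrium. Conversely, each of these has a refinement satisfying the three axioms.
\end{theorem}

The theorem follows from Proposition~\ref{pr_exist} and the next two propositions.

\begin{proposition}\label{pr_mixture}
If $S$ permits marginal bracketing and satisfies distribution-monotonicity and anonymity, then $S$ is a refinement of $\SRE_\nu$ for some $\nu$.
\end{proposition}

\begin{proposition}\label{pr_collapse}
Suppose that a solution concept $S$ permits marginal bracketing and is a refinement of $\SRE_\nu$, where $\nu$ is not a point mass. Then $\SRE_\nu$ is a mixed Min-Max-Mean equilibrium, and $S$ does not permit bracketing.
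\end{proposition}

By the last clause, bracketing forces $\nu$ to be a point mass. This recovers Theorem~2 of SSTW.

\medskip

We now explain the ideas behind the proofs. Like SSTW, we elicit preferences using test games, in which player~2 generates lotteries for player~1. Under bracketing, it is enough to make player~2 randomize. Under marginal bracketing it is not, since he may reuse the same randomness in every game. We need lotteries that are nearly independent of the other games under \emph{every} coupling that $S$ might select.

If actions that give a player identical payoffs are always equally likely, such lotteries are easy to obtain. Otherwise we use a win-lose game in which player~2 picks a number and player~1 picks a ticket, which is a set of numbers. The game forces both to spread out their choices. Player~2 can correlate his number with his other actions, but not with player~1's ticket. As a result, for most tickets, winning is nearly independent of his other actions (Appendix~\ref{ap_test}).

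We then attach many test games to an arbitrary game and apply de Finetti's theorem to player~1's choices in them. Conditional on the resulting parameter, her choices are independent and still monotone, and this identifies the parameter with a type (Appendix~\ref{ap_mixture}).

For Proposition~\ref{pr_collapse}, we let player~2 make a choice that depends on his type in each of two games. Player~1 can bet on the first choice and bears a risk that depends on the second. By marginal bracketing, this background risk cannot change how often she bets. It follows that the population's average statistic is additive on a pair of correlated lotteries, which leaves only the minimum, maximum and mean (Appendix~\ref{ap_collapse}).

\section{Conclusion}

Given anonymity and distribution-monotonicity, an analyst who wants to ignore unrelated games faces a choice. She can use a general monotone additive statistic in a homogeneous population, or she can allow heterogeneity and confine herself to the minimum, maximum and mean.

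We leave two questions open. Our test games use anonymity to control both players at once, and we have not classified the solution concepts that violate it. We have also not described all the refinements of a given $\SRE_\nu$ that satisfy the axioms. SSTW raise the same question for bracketing.

\appendix

\section{Preliminary Results on Monotone Additive Statistics}

Write $K[X]$ for the function $t\mapsto K_t[X]$, an element of the space $C(\Rb)$ with the supremum norm. Inequalities between such functions are meant at every point of $\Rb$. Distances between distributions are in $\ell^1$.

Our first lemma shows that a finite number of fair coins turns an inequality between these functions into stochastic dominance that survives small perturbations.

\begin{lemma}\label{lm_noise}
Suppose $K[X]>K[Y]$. There are a rational $h>0$, an integer $m\geq1$ and a $\delta>0$ with the following property. Let $Z$ be $h$ times a $\mathrm{Binomial}(m,1/2)$ variable independent of $X$ and $Y$. If $\tilde X$ and $\tilde Y$ take values in the supports of $X+Z$ and $Y+Z$, respectively, and are within $\delta$ of them in distribution, then $\tilde X\fosd\tilde Y$.
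\end{lemma}

\begin{proof}
We use the following form of P\'olya's theorem \citep[Theorem~56]{HLP}. If a polynomial $f$ of degree $d$ is positive on $[0,\infty)$, then all $d+m+1$ coefficients of $(1+y)^mf(y)$ are positive for large $m$.

Choose a rational $h$ with $0<2h<\min(K[X]-K[Y])$, and rescale so that $h=1$. Let $\hat X=\lfloor X\rfloor$ and $\hat Y=\lceil Y\rceil$, so that $K[\hat X]>K[\hat Y]$. Consider
\[
f(y)=\sum_{k\in\mathbb Z}\big(\P(\hat X>k)-\P(\hat Y>k)\big)y^k=\frac{\E[y^{\hat X}]-\E[y^{\hat Y}]}{y-1}.
\]
The inequalities at $t=\pm\infty$ show that the extreme terms of $f$ have degrees $\min\hat Y$ and $\max\hat X-1$, and have positive coefficients. The inequality at $t=\log y$ shows that $f(y)>0$ for $y>0$. Apply P\'olya's theorem to $y^{-\min\hat Y}f(y)$. The coefficients of $2^{-m}(1+y)^mf(y)$ are the differences between the tail probabilities of $\hat X+Z$ and $\hat Y+Z$. Hence, for large $m$,
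\begin{equation}\label{eq_tails}
\P(X+Z>z)>\P(Y+Z>z)
\end{equation}
for all $z\in[\min\hat Y,\max\hat X+m)$.

For $z\in[\min Y,\min\hat Y)$, only the left side of \eqref{eq_tails} equals one. For $z\in[\max\hat X+m,\max X+m)$, only the right side equals zero. So \eqref{eq_tails} holds throughout $[\min Y,\max X+m)$. These are finitely many strict inequalities, and so they persist for $\tilde X$ and $\tilde Y$ if $\delta$ is small. Below this interval both tail probabilities are one, and above it both are zero.
\end{proof}

Let $B_\rho$ be a Bernoulli variable with mean $\rho$. A \emph{bet} is a lottery $c+xB_\rho$ with rational $c$, $x>0$ and $\rho\in(0,1)$. Its \emph{low prize} is $c$ and its \emph{high prize} is $c+x$. A \emph{test} is an ordered pair $(Z^0,Z^1)$ of bets with the same $\rho$. Let $\cV$ be the additive group generated by the functions $K[Z^1]-K[Z^0]$, over all tests. It is countable and contains the rational constants.

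\begin{lemma}\label{lm_dense}
$\cV$ is dense in $C(\Rb)$.
\end{lemma}

\begin{proof}
The derivative of $K_t[xB_\rho]$ in $x>0$ is
\[
g_{x,\rho}(t)=\frac{\rho\ee^{tx}}{1-\rho+\rho\ee^{tx}},
\]
which is jointly continuous in $(x,t)\in(0,\infty)\times\Rb$. Hence
\[
m\big(K[(x+c/m)B_\rho]-K[xB_\rho]\big)\longrightarrow c\,g_{x,\rho}
\]
uniformly as $m\to\infty$. For rational $x,c>0$ and $\rho$, the left side lies in $\cV$. The closure of $\cV$ is a closed group, so it contains the closed linear span of the constants and of all the functions $g_{x,\rho}$. These include $t\mapsto1/(1+\ee^{-x(t-s)})$ for all $x>0$ and $s\in\R$.

We conclude as in \citet{Cybenko}. Suppose a finite signed measure annihilates this span. It has total mass zero, and letting $x\to\infty$ shows that it vanishes on $(s,\infty]$ for all but countably many $s$. It is therefore zero.
\end{proof}

The last lemma describes what additivity on correlated lotteries implies.

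\begin{lemma}\label{lm_corr}
Let $\mu$ be a finite measure on $\Rb$ and let $\Phi=\int K_t\dd\mu(t)$. Let $E$ and $F$ be events that are not independent. Assume either that $(\one_E,\one_F)$ takes all four values with positive probability, or that $\mu(\{\pm\infty\})=0$. If
\[
\Phi[x\one_E+y\one_F]=\Phi[x\one_E]+\Phi[y\one_F]\qquad\text{for all }x,y>0,
\]
then $\mu((0,\infty))=\P(F)\,\mu(\R\setminus\{0\})$.
\end{lemma}

\begin{proof}
Under either assumption, the contributions of $t=\pm\infty$ to the two sides agree. Thus
\[
\int_\R\frac{K_t[x\one_E+y\one_F]-K_t[y\one_F]}{x}\dd\mu(t)=\int_\R\frac{K_t[x\one_E]}{x}\dd\mu(t).
\]
Both integrands lie in $[0,1]$. As $x\to0$, they tend to $\E[\one_E\ee^{ty\one_F}]/\E[\ee^{ty\one_F}]$ and to $\P(E)$, respectively. Now let $y\to\infty$ to get
\[
\mu((0,\infty))\big(\P(E\mid F)-\P(E)\big)+\mu((-\infty,0))\big(\P(E\mid F^c)-\P(E)\big)=0.
\]
The two differences equal $\gamma/\P(F)$ and $-\gamma/\P(F^c)$, where $\gamma\neq0$ is the covariance of $\one_E$ and $\one_F$. Rearranging gives the claim.
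\end{proof}

\section{Proof of Proposition~\ref{pr_exist}}\label{ap_exist}

Let $S(G)$ consist of the $p\in\SRE_\nu(G)$ that have a representation in which every type with $\lambda=\infty$ and $\mu(\{0\})=0$ mixes uniformly over its maximizers. If $\nu(\lambda<\infty)=1$, then $S=\SRE_\nu$. Anonymity is immediate. Define
\[
U_i^\mu(a_i,p)=\mu(\{-\infty\})\min_{a_{-i}}u_i(a_i,a_{-i})+\mu(\{0\})\,\E[u_i(a_i,p_{-i})]+\mu(\{\infty\})\max_{a_{-i}}u_i(a_i,a_{-i}).
\]
This is continuous in $p$, and equals $\Phi_\mu[u_i(a_i,p_{-i})]$ when $p$ has full support. Any $\nu$-mixture of responses has full support, because $\nu(\lambda<\infty)>0$. So we may use $U_i^\mu$ in place of $\Phi_\mu$ in the definition of $S$.

\emph{Nonemptiness.} Replace the precision $\infty$ by $k<\infty$. Brouwer's theorem gives a profile $p^k$ that is the $\nu$-mixture of the logit responses $p^{k,\tau}$ to $U^\mu(\cdot,p^k)$. Along a subsequence, $p^k\to p$, and the functions $\tau\mapsto p^{k,\tau}$ converge weak* in $L^\infty(\nu)$ to a family of profiles $p^\tau$ with integral $p$.

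For $\lambda<\infty$, the strategy $p_i^{k,\tau}$ converges pointwise to the $\lambda$-response to $U_i^\mu(\cdot,p)$. For $\lambda=\infty$, it converges to zero on every action that does not maximize $U_i^\mu(\cdot,p)$. If also $\mu(\{0\})=0$, then $U_i^\mu$ does not depend on the profile, and the limit is uniform on the maximizers. A weak* limit agrees almost everywhere with a bounded pointwise limit wherever the latter exists. Hence $p\in S(G)$.

\emph{Marginal bracketing.} Given $p\in S(G)$ and $q\in S(H)$, let $r_i=\int p_i^\tau\times q_i^\tau\dd\nu(\tau)$. This has the required marginals, and
\[
U_i^\mu((a_i,b_i),r)=U_i^\mu(a_i,p)+U_i^\mu(b_i,q).
\]
So $p_i^\tau\times q_i^\tau$ is a $\lambda$-response, and it is uniform on the maximizers whenever both factors are. Thus $r\in S(G\otimes H)$.

\emph{Distribution-monotonicity.} Suppose $u_i(a_i,p_{-i})\fosd u_i(b_i,p_{-i})$. Every type values $a_i$ weakly more than $b_i$, and strictly more if $\mu(\{0\})>0$. Exact best responders with $\mu(\{0\})>0$ therefore never play $b_i$. All other types play $a_i$ at least as often as $b_i$. \qed

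\section{Test Games}\label{ap_test}

In this appendix and the next, $S$ permits marginal bracketing and satisfies distribution-monotonicity and anonymity. In every game that we construct from now on, players $3,\dots,n$ have a single action.

\subsection{Neutrality}

Two actions of a player are \emph{duplicates} if they give her the same payoff against every action profile of the others. We call $S$ \emph{neutral} if duplicates have equal probabilities in every solution of every game.

Given the strategies of the others, two actions are \emph{nested} if one of them pays at least as much as the other almost surely, and strictly more with positive probability. Unlike first-order dominance, this relation is preserved when an arbitrarily correlated payoff is added to both actions.

The next lemma plays the role of the dichotomy in Proposition~2 of SSTW.

\begin{lemma}\label{lm_neutral}
Suppose there are a game $H$, a solution $q\in S(H)$ and a player $i$ such that every action of $i$ is nested with an action that has the same probability. Then $S$ is neutral.
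\end{lemma}

\begin{proof}
By anonymity, it suffices to consider duplicates $a,a'$ of the same player $i$, in a game $G$ with a solution $p$. Let $r\in S(G\otimes H)$ have marginals $p$ and $q$. Let $b,b'$ be nested actions in $H$ with $q_i(b)=q_i(b')$, where $b$ is the better one.

For every action $c$ in $G$, the action $(c,b)$ strictly first-order dominates $(c,b')$, and so $r_i(c,b)\geq r_i(c,b')$. The two sides have the same sum over $c$, so all these inequalities are equalities. Also $(a,b)$ strictly first-order dominates $(a',b')$, and so
\[
r_i(a,b)\geq r_i(a',b')=r_i(a',b).
\]
Exchanging $a$ and $a'$ shows that $r_i$ is constant on $\{a,a'\}\times\{b,b'\}$. Every action in $H$ belongs to such a pair. Hence $r_i(a,\cdot)=r_i(a',\cdot)$, and $p_i(a)=p_i(a')$.
\end{proof}

\subsection{The ticket game}

Fix a rational $\rho\in(0,1)$. Let $N$ be such that $e=\rho N$ is an integer with $2\leq e\leq N-2$. A \emph{ticket} is an $e$-element subset of $\{1,\dots,N\}$. There are $M=\binom Ne$ tickets, and each number lies in $M'=\rho M\geq3$ of them. The \emph{ticket game} is a win-lose game between a bettor and a house.
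\begin{itemize}
\item The bettor chooses $\xi=(C,x)$, where $C$ is a ticket and $x\in C\cup\{\varnothing\}$ is a number that she waives, if any.
\item The house chooses $\omega=(b,L)$, where $b$ is a number and $L$ is a blacklist of one or two tickets, each containing $b$.
\item The bettor wins if $b\in C$, $b\neq x$ and $C\notin L$. Otherwise the house wins.
\end{itemize}

Let $\chi(\xi,\omega)$ be the indicator that the bettor wins. Given mixed strategies $\alpha$ of the bettor and $\beta$ of the house, let $W(\xi)$ be the probability that $\xi$ wins against $\beta$, and let $W^*(\omega)$ be the probability that $\omega$ wins against $\alpha$. Call $(\alpha,\beta)$ \emph{monotone} if $W(\xi)>W(\xi')$ implies $\alpha(\xi)\geq\alpha(\xi')$, and likewise for $W^*$ and $\beta$.

If a random variable $\sigma$ is jointly distributed with $\omega$, define
\begin{equation}\label{eq_err}
\err(\xi)=\sum_z\big|\P(\chi(\xi,\omega)=1,\ \sigma=z)-\rho\,\P(\sigma=z)\big|.
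\end{equation}
This measures how far winning with $\xi$ is from a $\rho$-coin independent of $\sigma$.

\begin{lemma}\label{lm_ticket}
The ticket game has the following properties.
\begin{enumerate}
\item Against any mixed strategy of the other side, every action of either side is nested with some other action. In particular, $W$ and $W^*$ are never constant.
\item Fix $\varepsilon>0$ and $s\in\N$, and let $N$ be large enough. Suppose that $(\alpha,\beta)$ is monotone and that neither strategy is uniform. Then $\sum_\xi\alpha(\xi)\err(\xi)\leq\varepsilon$ for every joint distribution of $(\omega,\sigma)$ in which $\omega$ has distribution $\beta$ and $\sigma$ takes at most $s$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
Split each side's actions into two classes. For the bettor, let $k=|C\setminus\{x\}|$. The \emph{upper} class has $k=e$ and the \emph{lower} class has $k=e-1$. For the house, let $l=|L|$. The upper class has $l=2$ and the lower class has $l=1$. Counting shows that if either side plays uniformly on one class, and the other plays any fixed action, then the bettor wins with probability
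\begin{equation}\label{eq_blocks}
v_{kl}=\frac kN\Big(1-\frac l{M'}\Big)>0.
\end{equation}

\emph{Part 1.} Suppose $W(C,\varnothing)=0$. Then every $(C,x)$ loses almost surely. It is thus nested with any action that sometimes wins, and such an action exists by \eqref{eq_blocks}. If instead $W(C,\varnothing)>0$, then some $(C,x)$ is nested with $(C,\varnothing)$. Any other $(C,x')$ is either nested with $(C,\varnothing)$, or has almost surely the same outcome as $(C,\varnothing)$ and so is nested with $(C,x)$.

Now consider the house. For $C\ni b$, let $m_b(C)$ be the probability that the bettor holds $C$ and does not waive $b$. If $(b,L)$ wins almost surely, it is nested with any action that sometimes loses, which exists by \eqref{eq_blocks}. Otherwise there is a ticket $C^*\ni b$ outside $L$ with $m_b(C^*)>0$. If $|L|=1$, add $C^*$ to $L$. If $|L|=2$ and $m_b$ is positive on a member of $L$, remove that member. In the remaining case, replace a member of $L$ by $C^*$. Each operation gives an action nested with $(b,L)$.

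\emph{Part 2.} We first show that every upper action is at least as good as every lower action. For a class $\Xi$ of the bettor, monotonicity gives
\begin{equation}\label{eq_cheb}
\sum_{\xi,\xi'\in\Xi}\big(\alpha(\xi)-\alpha(\xi')\big)\big(W(\xi)-W(\xi')\big)\geq0,
\end{equation}
since every term is nonnegative. Let $\alpha_k$ and $\beta_l$ be the probabilities of the classes. By \eqref{eq_blocks} and \eqref{eq_cheb}, the bettor wins with probability at least $\sum_{k,l}\alpha_k\beta_lv_{kl}$. Likewise, the house wins with probability at least $\sum_{k,l}\alpha_k\beta_l(1-v_{kl})$. These bounds sum to one. So \eqref{eq_cheb} and its analogue for the house are equalities, and all their terms vanish. Consequently, $\alpha$ is constant on any class on which $W$ is not constant, and similarly for $\beta$ and $W^*$.

Suppose $W(\xi)>W(\xi')$ for a lower $\xi$ and an upper $\xi'$. Removing the waiver from $\xi$ and adding one to $\xi'$ gives an upper $\xi^+$ and a lower $\xi^-$ with
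\[
W(\xi^+)\geq W(\xi)>W(\xi')\geq W(\xi^-).
\]
So $W$ is nonconstant on both classes, and $\alpha$ is constant on each. Moreover, $\alpha(\xi)\geq\alpha(\xi')$ and $\alpha(\xi^+)\geq\alpha(\xi^-)$. Thus $\alpha$ is uniform, contrary to assumption. The same argument applies to the house, by lengthening and shortening blacklists. Hence
\begin{equation}\label{eq_sep}
\max_{\text{lower}}W\leq\min_{\text{upper}}W\qquad\text{and}\qquad\max_{\text{lower}}W^*\leq\min_{\text{upper}}W^*.
\end{equation}

Next we show that no ticket is much more likely than average. We have
\[
W^*(b,L)=1-\sum_{C\ni b}m_b(C)+\sum_{C\in L}m_b(C).
\]
By \eqref{eq_sep}, each $m_b(C)$ is at most the sum of the two smallest values of $m_b$, and hence at most $2/M'$. Let $\alpha(C)$ be the probability of the ticket $C$. Since $\sum_{b\in C}m_b(C)\geq(e-1)\alpha(C)$,
\begin{equation}\label{eq_density}
\alpha(C)\leq\frac{2e}{(e-1)M'}\leq\frac4{\rho M}.
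\end{equation}

We also show that every number is unlikely. For any tickets $C$ and $C'$, \eqref{eq_sep} gives
\[
W(C',\varnothing)\geq\max_{x\in C}W(C,x)\geq(1-1/e)\,W(C,\varnothing).
\]
The left side averages to at most $\rho$ over $C'$. So $W(C,\varnothing)\leq\rho e/(e-1)$, and
\[
\P(b\in C)\leq\frac{\rho e}{e-1}+\P(C\in L).
\]
Averaging over the $M'$ tickets that contain a given number $b_0$ yields
\[
\P(b=b_0)+\big(1-\P(b=b_0)\big)\frac{e-1}{N-1}\leq\frac{\rho e}{e-1}+\frac2{M'}.
\]
Thus $\P(b=b_0)\leq\eta_N$ for all $b_0$, where $\eta_N$ depends only on $\rho$ and $N$ and tends to zero as $N\to\infty$.

We finish with a second moment argument, as in the leftover hash lemma \citep*{ILL}. For $\xi=(C,x)$,
\[
\err(\xi)\leq\eta_N+\P(C\in L)+\sum_z\big|\P(b\in C,\sigma=z)-\rho\,\P(\sigma=z)\big|.
\]
Let $C$ be uniformly distributed. Then $\P(C\in L)$ has mean at most $2/M$. The indicators $\one_{\{b_0\in C\}}$ have mean $\rho$ and are negatively correlated. So $\P(b\in C,\sigma=z)$ has mean $\rho\,\P(\sigma=z)$ and variance at most
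\[
\sum_{b_0}\P(b=b_0,\sigma=z)^2\leq\eta_N\,\P(\sigma=z).
\]
By the Cauchy--Schwarz inequality and \eqref{eq_density},
\[
\sum_\xi\alpha(\xi)\err(\xi)\leq\eta_N+\frac4\rho\Big(\frac2M+\sqrt{s\eta_N}\Big),
\]
which tends to zero.
\end{proof}

\subsection{Implementing a test}

A \emph{test game} for a test $(Z^0,Z^1)$ is a game of the following form. Player~1 chooses a pair $(j,\xi)\in\{0,1\}\times\Xi$, and player~2 chooses some $\omega$. A function $\chi(\xi,\omega)\in\{0,1\}$ determines whether player~1 receives the high prize of $Z^j$ (when $\chi=1$) or its low prize.

\begin{lemma}\label{lm_test}
For every test, $\varepsilon>0$ and $s\in\N$, there are a test game $T$ and a solution $q\in S(T)$ with the following property. Let $r$ be a solution of an iterated composite that has $T$ as a component, with marginal $q$ on $T$. Let $\sigma$ be a function of the actions of players $2,\dots,n$ in the other components, taking at most $s$ values. Define $\err$ by \eqref{eq_err}, with probabilities computed under $r_{-1}$. Then $\err(\xi)$ has mean at most $\varepsilon$ under $r_1$.
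\end{lemma}

\begin{proof}
Suppose that $S$ is neutral. Let $\Xi$ be a singleton. Player~2 chooses $\omega\in\{1,\dots,N\}$, where $\rho N$ is an integer, and always receives zero. Let $\chi=1$ when $\omega\leq\rho N$, and take any $q\in S(T)$. In the composite, actions of player~2 that differ only in $\omega$ are duplicates. So $\omega$ is uniform and independent of $\sigma$, and $\err=0$.

Suppose that $S$ is not neutral. Let player~1 be the bettor and player~2 the house in a ticket game with $N$ as in Lemma~\ref{lm_ticket}. Player~2 receives $1-\chi$. Take any $q\in S(T)$, let $\alpha$ be the distribution of $\xi$ under $q_1$, and let $\beta=q_2$.

If $W(\xi)>W(\xi')$, distribution-monotonicity gives $q_1(j,\xi)\geq q_1(j,\xi')$ for both $j$. The analogous statement holds for player~2, so $(\alpha,\beta)$ is monotone. If $\alpha$ were uniform, all these inequalities for $q_1$ would be equalities. By part~1 of Lemma~\ref{lm_ticket}, every $(j,\xi)$ would then be nested with an equally likely $(j,\xi')$, and Lemma~\ref{lm_neutral} would make $S$ neutral. For the same reason, $\beta$ is not uniform. Part~2 of Lemma~\ref{lm_ticket} now applies.
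\end{proof}

\section{Proof of Proposition~\ref{pr_mixture}}\label{ap_mixture}

We construct one measure $\nu$ that represents the strategy of player~1 in every solution of every game. By anonymity, it then represents the strategies of all players.

\subsection*{Step 1: An array of tests}

Enumerate the tests. Let $I=\N\times\N$, where the coordinate $\iota=(l,l')$ stands for copy number $l'$ of test number $l$. Denote this test by $(Z^0_\iota,Z^1_\iota)$, and its winning probability by $\rho_\iota$. Let
\[
I_k=\{1,\dots,k\}^2\qquad\text{and}\qquad\pi_k=\prod_{\iota\in I_k}\min\{\rho_\iota,1-\rho_\iota\}.
\]

For each $k$, order $I_k$ and apply Lemma~\ref{lm_test} to its coordinates in turn. Take $\varepsilon=\pi_k/(2k^4)$, and take $s$ to be $k$ times the number of action profiles of player~2 in the earlier test games. By repeated marginal bracketing, the composite $T^k$ of these $k^2$ games has a solution $q^k$ whose marginals are the solutions given by the lemma.

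Let $Q_k$ be the distribution of the choices $(j_\iota)_{\iota\in I_k}$ under $q_1^k$, after the copies of each test are permuted uniformly at random, independently across tests. Extend it to $\{0,1\}^I$ by zeros, and fix a subsequence along which $Q_k$ converges weakly to some $Q$.

Now take any game $G=(A,u)$ and any $p\in S(G)$. For $a\in A_1$, write $X_a=u_1(a,p_{-1})$. Let $r^k\in S(G\otimes T^k)$ have marginals $p$ and $q^k$. Let $R_k$ be the distribution of $(a,(j_\iota))$ under $r_1^k$, permuted and extended in the same way. Along a further subsequence, $R_k$ converges to a distribution $R$ on $A_1\times\{0,1\}^I$. The marginals of $R$ are $p_1$ and $Q$, and $R$ is invariant under finite permutations of the copies of any one test. Note that $Q$ does not depend on $(G,p)$.

\subsection*{Step 2: The limit is monotone}

For a finite $J\subset I$ and $(a,j)\in A_1\times\{0,1\}^J$, let $R(a,j)$ be the probability of the corresponding cylinder. We claim that
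\begin{equation}\label{eq_R}
K[X_a]+\sum_{\iota\in J}K[Z_\iota^{j_\iota}]>K[X_{a'}]+\sum_{\iota\in J}K[Z_\iota^{j'_\iota}]
\quad\text{implies}\quad R(a,j)\geq R(a',j').
\end{equation}

Let $k>|A_{-1}|$. For $\iota\in I_k$, let $\sigma_\iota$ consist of $a_{-1}$ and of player~2's actions in the earlier test games, and let $\err_\iota$ be the associated error under $r^k_{-1}$. Call $\xi=(\xi_\iota)_{\iota\in I_k}$ \emph{good} if $2\sum_\iota\err_\iota(\xi_\iota)\leq\pi_k/k$. By Lemma~\ref{lm_test} and Markov's inequality, $\xi$ is good with $r_1^k$-probability at least $1-1/k$.

Fix a good $\xi$, and let $\chi_\iota$ be the win indicators. Both $a_{-1}$ and the indicators preceding $\chi_\iota$ are functions of $\sigma_\iota$. So replacing $\chi_\iota$ by an independent $\rho_\iota$-coin changes its joint distribution with them by at most $2\err_\iota(\xi_\iota)$. By induction, the distribution of $(a_{-1},(\chi_\iota))$ is within $\pi_k/k$ of the product of $p_{-1}$ and independent coins.

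Any specification of the values of some of the indicators has probability at least $\pi_k$ under this product. Hence, conditional on any such specification, the joint distribution of $a_{-1}$ and the remaining indicators is within $2/k$ of the corresponding product. Its support is contained in the support of that product.

Assume the hypothesis of \eqref{eq_R}. Its two sides are $K[X]$ and $K[Y]$ for sums $X$ and $Y$ of independent lotteries. Take $h$, $m$ and $\delta$ from Lemma~\ref{lm_noise}. Let $J^+$ consist of $J$ and $m$ further copies of the test $(hB_{1/2},hB_{1/2})$. Take $k$ so large that $J^+\subseteq I_k$ and $2/k<\delta$.

Compare two actions of player~1 in $G\otimes T^k$. One has $(a,j)$ and the other has $(a',j')$. They have the same choices outside $J$, and the same good $\xi$. Condition on the indicators outside $J^+$. The games outside $J^+$ then add the same constant to both payoffs, and Lemma~\ref{lm_noise} applies to what remains. So the first action strictly first-order dominates the second conditionally, and hence unconditionally. By distribution-monotonicity, it is at least as likely.

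The same argument, with the same threshold for $k$, applies after any permutation of the copies of each test. Sum over the choices outside $J$ and over good $\xi$, and average over the permutations. This gives $R_k(a,j)\geq R_k(a',j')-1/k$, and \eqref{eq_R} follows.

\subsection*{Step 3: Conditioning on frequencies}

We use de Finetti's theorem for partially exchangeable sequences \citep[see][\S3]{Aldous}. It concerns countably many binary sequences whose joint distribution is invariant under finite permutations of each sequence separately. It states that each sequence has a limiting frequency, and that given these frequencies, all entries are independent Bernoulli variables with the corresponding means.

Apply this to $R$ conditional on each $a$, and let $\theta$ be the vector of frequencies, one for each test. Given $\theta$, the entries of the array are independent of each other and of $a$. Let $p^\theta$ be the conditional distribution of $a$. Then $p_1=\E[p^\theta]$, and the distribution of $\theta$ is determined by $Q$.

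An \emph{oriented test} $o$ is a test with one of its two positions designated. Let $\theta_o$ be the frequency of the designated choice. Let $d_o=K[Z]-K[Z']$, where $Z$ is the designated bet and $Z'$ is the other. The opposite orientation $\bar o$ has $\theta_{\bar o}=1-\theta_o$ and $d_{\bar o}=-d_o$. Adding a rational $c$ to the designated bet gives an oriented test $o+c$, with $d_{o+c}=d_o+c$. The elements of $\cV$ are the finite sums of functions $d_o$.

The hypothesis of \eqref{eq_R} is unchanged if $j$ and $j'$ are extended by the same choices in further coordinates. So its conclusion holds after intersecting both events with any cylinder on $I\setminus J$, and hence with any event determined by those coordinates. The vector $\theta$ is determined by them, and there are only countably many instances of \eqref{eq_R}. Thus, for almost every $\theta$, for all $a,a'$ and all finite lists $o_1,\dots,o_m$, with repetitions allowed,
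\begin{equation}\label{eq_star}
K[X_a]-K[X_{a'}]+\sum_ld_{o_l}>0\quad\text{implies}\quad p^\theta(a)\prod_l\theta_{o_l}\geq p^\theta(a')\prod_l(1-\theta_{o_l}).
\end{equation}
Taking $a'=a$ and summing over $a$,
\begin{equation}\label{eq_star0}
\sum_ld_{o_l}>0\quad\text{implies}\quad\prod_l\theta_{o_l}\geq\prod_l(1-\theta_{o_l}).
\end{equation}

\subsection*{Step 4: From frequencies to types}

We attach a type to each $\theta$ that satisfies \eqref{eq_star0}, without reference to $(G,p)$. We then use \eqref{eq_star} to show that $p^\theta$ is a response of this type.

Fix an oriented test $o^*$ with $d_{o^*}\equiv1$, and let $\lambda=\log\big(\theta_{o^*}/(1-\theta_{o^*})\big)$. By \eqref{eq_star0}, $\lambda\in[0,\infty]$. Below, $f=K[X_a]-K[X_{a'}]$ for arbitrary $a,a'\in A_1$.

\emph{The case $\lambda<\infty$.} Apply \eqref{eq_star0} to any $o$ together with enough copies of $o^*$. This shows that $\theta_o>0$, and likewise $\theta_{\bar o}>0$. So $\ell_o=\log\big(\theta_o/(1-\theta_o)\big)$ is finite.

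Let $v=\sum_ld_{o_l}$ and $\ell=\sum_l\ell_{o_l}$. Take integers $k\geq1$ and $k'$ with $k\min v+k'>0$. Apply \eqref{eq_star0} to $k$ copies of the list and $|k'|$ copies of $o^*$ or of its opposite. This gives $k\ell+k'\lambda\geq0$, and hence $\ell\geq\lambda\min v$. Reversing all orientations, we obtain
\[
\lambda\min v\leq\ell\leq\lambda\max v.
\]
In particular, $v=0$ implies $\ell=0$. So $\Lambda(v)=\ell$ is a well-defined, additive and Lipschitz function on $\cV$. By Lemma~\ref{lm_dense}, it extends to a positive linear functional on $C(\Rb)$ with $\Lambda(1)=\lambda$. By the Riesz representation theorem, $\Lambda(v)=\lambda\int v\dd\mu$ for a probability measure $\mu$. When $\lambda=0$ we take $\mu=\delta_0$.

By \eqref{eq_star}, $p^\theta(a)\ee^{\Lambda(v)}\geq p^\theta(a')$ whenever $v\in\cV$ and $v>-f$. Letting $v\to-f$ gives $p^\theta(a)\geq\ee^{\Lambda(f)}p^\theta(a')$. Exchanging $a$ and $a'$ gives equality. Thus $p^\theta$ is the $\lambda$-response to $a\mapsto\Phi_\mu[X_a]$.

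\emph{The case $\lambda=\infty$.} Let $\mathcal C=\{d_o:\theta_o>0\}$. No finite sum $v$ of members of $\mathcal C$ is negative everywhere. Otherwise $-kv-1>0$ for some $k\in\N$, and we can apply \eqref{eq_star0} to the opposites of $o^*$ and of $k$ copies of the tests in the sum. Its left side is then zero and its right side is positive, a contradiction.

By rational approximation and scaling, the convex cone generated by $\mathcal C$ is disjoint from the open cone of negative functions. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ such that $\int d_o\dd\mu\geq0$ whenever $\theta_o>0$. Applying this to $\bar o$,
\begin{equation}\label{eq_sure}
\int d_o\dd\mu>0\quad\text{implies}\quad\theta_o=1.
\end{equation}

Suppose $\int f\dd\mu>0$. By Lemma~\ref{lm_dense}, there is a $v=\sum_ld_{o_l}$ with $v<f$ and $\int v\dd\mu>0$. Shift the $o_l$ by rational constants that sum to zero, so that every $d_{o_l}$ has a positive integral. Then $\theta_{o_l}=1$ for every $l$, by \eqref{eq_sure}. Since $f-v>0$, applying \eqref{eq_star} to the opposite orientations gives $0\geq p^\theta(a')$. Thus $p^\theta$ is an $\infty$-response to $a\mapsto\Phi_\mu[X_a]$.

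\emph{The measure $\nu$.} For $0<\lambda<\infty$ we have $\int d_o\dd\mu=\ell_o/\lambda$. For $\lambda=\infty$, \eqref{eq_sure} gives $\int d_o\dd\mu=\sup\{c\in\mathbb Q:\theta_{o-c}=1\}$. By Lemma~\ref{lm_dense}, the type $\tau=(\lambda,\mu)$ is therefore a uniquely determined, measurable function of $\theta$. Let $\nu$ be its distribution, which depends only on $Q$.

Let $p_1^\tau=\E[p^\theta\mid\tau]$. For $\lambda<\infty$, this is the logit response of the type $\tau$. For $\lambda=\infty$, it vanishes on the actions that do not maximize $\Phi_\mu$. Finally, $p_1=\int p_1^\tau\dd\nu(\tau)$. \qed

\section{Proof of Proposition~\ref{pr_collapse}}\label{ap_collapse}

We first show that a population consisting only of exact best responders cannot put weight on the minimum or the maximum. This extends the nonexistence part of Proposition~1 of SSTW, from whose proof the payoffs of player~1 are taken.

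\begin{lemma}\label{lm_extreme}
If $\nu(\lambda=\infty)=1$ and $\SRE_\nu(G)$ is nonempty for every $G$, then $\mu(\{\pm\infty\})=0$ for $\nu$-almost every type.
\end{lemma}

\begin{proof}
Otherwise, for some $\varepsilon>0$, the types with $\mu(\{\pm\infty\})\geq\varepsilon$ have mass $\gamma>0$. Consider the game
\[
\begin{array}{c|cc}
 & a_2 & b_2\\\hline
a_1 & (1+1/\varepsilon,\,-1) & (0,\,1)\\
b_1 & (-1/\varepsilon,\,\gamma/2) & (1,\,0)
\end{array}
\]
If player~2 plays a pure strategy, all types of player~1 choose the same strict best response, and all types of player~2 then prefer the other action. So player~2 must mix.

The minimum and maximum of $a_1$ then exceed those of $b_1$ by $1/\varepsilon$. For finite $t$, the value of $K_t$ is at least $0$ for $a_1$ and at most $1$ for $b_1$. So each of the above types values $a_1$ more than $b_1$, by at least $1-(1-\varepsilon)>0$. Hence $p_1(a_1)\geq\gamma$.

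For $t\geq0$, the value of $K_t$ is now at least $\gamma$ for $b_2$ and at most $\gamma/2$ for $a_2$. For $t\leq0$, it is at least $0$ for $b_2$ and at most $-\gamma/2$ for $a_2$. Thus every type of player~2 chooses $b_2$, a contradiction.
\end{proof}

Let $S$ and $\nu$ be as in Proposition~\ref{pr_collapse}. Define the finite measure $\bar\mu=\int_{\lambda>0}\mu\dd\nu$, and let $\bar\Phi=\int K_t\dd\bar\mu(t)$. We will show that $\bar\mu(\R\setminus\{0\})=0$, using two observations.

First, if $\mu$ is not almost surely constant, then by Lemma~\ref{lm_dense} there is a bet $Z$ for which $\Phi_\mu[Z]$ is not almost surely constant.

Second, let $\psi_\lambda(z)=1/(1+\ee^{-\lambda z})$ for $\lambda<\infty$, and let $\psi_\infty(z)=\one_{\{z>0\}}$. Say that a pair of events $(E,F)$ is \emph{consistent} if, for all $x,y>0$ and almost every $c\in\R$,
\begin{equation}\label{eq_consistent}
\int\psi_\lambda\big(\Phi_\mu[x\one_E]-c\big)\dd\nu=\int\psi_\lambda\big(\Phi_\mu[x\one_E+y\one_F]-\Phi_\mu[y\one_F]-c\big)\dd\nu.
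\end{equation}
The two sides are the probabilities of choosing $x\one_E$ over $c$, without and with the background risk $y\one_F$. Types with $\lambda=0$ contribute equally to both. For $\lambda>0$,
\[
\int_\R\big(\psi_\lambda(z-c)-\psi_\lambda(z'-c)\big)\dd c=z-z',
\]
and the integrand has constant sign. So we can integrate the difference of the two sides of \eqref{eq_consistent} over $c$ and apply Fubini's theorem. A consistent pair therefore satisfies
\begin{equation}\label{eq_additive}
\bar\Phi[x\one_E+y\one_F]=\bar\Phi[x\one_E]+\bar\Phi[y\one_F]\qquad\text{for all }x,y>0.
\end{equation}
It thus suffices to find two consistent pairs that meet the assumptions of Lemma~\ref{lm_corr} for $\bar\mu$ and have different values of $\P(F)$.

\subsection*{Case 1: $\nu(\lambda<\infty)>0$}

If $\lambda$ is not almost surely constant, let $Z\equiv-1$. Otherwise $\lambda$ is a constant in $(0,\infty)$ and $\mu$ is not constant, and we let $Z$ be a bet for which $\Phi_\mu[Z]$ is not constant. Write $Z=z(\omega)$ for $\omega$ uniform on a finite set, which we take to be a singleton when $Z\equiv-1$. For $N\in\N$, let
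\[
w(\tau)=\frac1{1+N\exp(-\lambda\Phi_\mu[Z])},
\]
with $w(\tau)=0$ if $\lambda=\infty$. This function is not almost surely constant. Choose $N$ so that $m=\int w\dd\nu<1/2$.

We define two games $G$ and $H$. In each, player~1 chooses an $\omega$, which does not affect her own payoff. Player~2 chooses between an action $*$ that pays $z(\omega)$ and $N$ actions that pay zero. In $G$, player~1 also chooses between receiving $c$ for sure and receiving $x$ if player~2 plays $*$. In $H$, she receives $y$ if player~2 plays $*$.

Consider any solution of $G$ or of $G\otimes H$. The choices of $\omega$ are uniform and independent. This is trivial if $Z\equiv-1$, and otherwise it holds because all types logit respond. So a type $\tau$ of player~2 plays $*$ with probability $w(\tau)$, independently across the components.

Let $E$ and $F$ be the events that he plays $*$ in $G$ and in $H$. In every solution of $G\otimes H$, whatever the values of $x$, $y$ and $c$,
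\[
\P(E)=\P(F)=m\qquad\text{and}\qquad\P(E\cap F)=\int w^2\dd\nu>m^2.
\]
In particular, $S$ does not permit bracketing. All four values of $(\one_E,\one_F)$ have positive probability, since $0<w<1$ for types with $\lambda<\infty$.

For all but countably many $c$, ties have $\nu$-probability zero. Player~1 then chooses the risky option in $G$ with the probability on the left of \eqref{eq_consistent}, and in $G\otimes H$ with the probability on the right. These are equal by marginal bracketing, so $(E,F)$ is consistent. Paying her $y$ when $*$ is \emph{not} played in $H$ shows that $(E,F^c)$ is consistent too.

Since $\P(F)\neq\P(F^c)$, equation \eqref{eq_additive} and Lemma~\ref{lm_corr} give $\bar\mu(\R\setminus\{0\})=0$. So $\SRE_\nu$ is a mixed Min-Max-Mean equilibrium.

\subsection*{Case 2: $\nu(\lambda=\infty)=1$}

We show that this case is impossible. By Lemma~\ref{lm_extreme}, almost every $\mu$ is concentrated on $\R$. For such $\mu$, the statistic $\Phi_\mu$ is strictly increasing in first-order dominance. It is also continuous under convergence in distribution of uniformly bounded lotteries. In particular, strictly first-order dominated actions are never played.

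Choose a bet $Z$, with winning probability $\rho$, and a number $\kappa$ such that
\[
\nu(\Phi_\mu[Z]=\kappa)=0\qquad\text{and}\qquad m=\nu(\Phi_\mu[Z]>\kappa)\in(0,1).
\]

\emph{The games.} We define games $G_k$ and $H_k$, each built on a ticket game. This time player~1 is the house. Player~2 either stays out and receives $\kappa$, or enters as the bettor with some action $\xi$. If he enters, he receives the high prize of $Z$ when he wins, and the low prize otherwise. Both ticket games are taken from Lemma~\ref{lm_ticket} with $\varepsilon=1/k$. For $G_k$ we take $s=1$, and for $H_k$ we take $s$ to be the number of actions of the house in $G_k$.

In $G_k$, player~1 receives $1/k$ if player~2 enters and loses. In addition, she chooses between receiving $c$ for sure and receiving $x$ if player~2 stays out. The game $H_k$ has two versions. In the first, she receives $y$ if player~2 enters and loses. In the second, she receives $y$ unless player~2 enters and wins.

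\emph{Solutions of each game.} A pair of optimal strategies in a ticket game is monotone. Neither strategy is uniform, because $W$ and $W^*$ are not constant. So part~2 of Lemma~\ref{lm_ticket} applies to every optimal pair. Taking $\sigma$ constant shows that the value of the ticket game is within $1/k$ of $\rho$.

Against any strategy of the house, player~2 can win with probability at least the value. Since $m>0$, for large $k$ he therefore enters with positive probability in every solution of $G_k$ or $H_k$. Let $\alpha$ be the distribution of $\xi$ given entry, and let $\beta$ be the distribution of the house's action. For either player, raising the probability of winning the ticket game, with any other choice held fixed, is a strict first-order improvement. So $\alpha$ and $\beta$ are best responses to each other, and are thus optimal. Every $\xi$ that is played wins with probability equal to the value, and by continuity the probability of entry tends to $m$.

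\emph{Entry decisions coincide.} Take solutions of $G_k$ and $H_k$, and a solution of $G_k\otimes H_k$ that has them as marginals. Let $\sigma$ be the house's action in $G_k$. Call a bettor's action $\xi'$ in $H_k$ \emph{good} if $\err(\xi')\leq k^{-1/2}$. Call an action of player~2 in the composite \emph{regular} if its first component is either staying out or a $\xi$ that is played in $G_k$, and its second is either staying out or a good $\xi'$. By Lemma~\ref{lm_ticket} and Markov's inequality, good actions exist for $k\geq2$, and regular actions have total probability at least $1-k^{-1/2}$.

The payoff of a regular action converges in distribution, uniformly over such actions, to a sum of two independent terms. Each term is $\kappa$ or a copy of $Z$, according to the entry decision. Fix a type with $\Phi_\mu[Z]\neq\kappa$. For large $k$, it values every regular action that enters exactly one game strictly less than some regular action that enters both games or neither. By dominated convergence, the probability of entering exactly one game tends to zero.

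\emph{Consistent pairs.} Let $E_k$ be the event that player~2 stays out of $G_k$. Fix an action of the house that is played in $H_k$, and let $F_k$ be the event that this action earns $y$. Conditional on entry to $H_k$, the bettor beats this action with probability equal to the value.

It follows that $(\one_{E_k},\one_{F_k})$ converges in distribution, uniformly over such actions, to some $(\one_E,\one_F)$ with $\P(E)=1-m$. In the first version, $F$ is disjoint from $E$ and $\P(F)=m(1-\rho)$. In the second, $F$ contains $E$ and $\P(F)=1-m\rho$. In neither version are $E$ and $F$ independent, and the two values of $\P(F)$ differ by $1-m>0$. These limits do not depend on $x$, $y$ or $c$.

In any action that a type of player~1 plays, her choice between the sure and the risky option is optimal given her actions as the house. The payment $1/k$ vanishes in the limit. So, for all but countably many $c$, the probability that she chooses the risky option tends to the left side of \eqref{eq_consistent} in $G_k$, and to the right side in $G_k\otimes H_k$. These probabilities are equal for every $k$. Hence $(E,F)$ is consistent in both versions.

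By \eqref{eq_additive} and Lemma~\ref{lm_corr}, $\bar\mu(\R\setminus\{0\})=0$. So almost every type is $(\infty,\delta_0)$, contradicting the assumption that $\nu$ is not a point mass. \qed

\section{Proofs of Theorems~\ref{th_mean} and~\ref{th_main}}\label{ap_theorems}

\begin{proof}[Proof of Theorem~\ref{th_mean}]
Expectation-monotonicity implies distribution-monotonicity, so the construction of Appendix~\ref{ap_mixture} applies. Consider the two actions compared in Step~2. The difference between their expected payoffs converges, uniformly over good $\xi$, to the difference between the two sides of the hypothesis of \eqref{eq_R} at $t=0$. By expectation-monotonicity, the conclusion of \eqref{eq_R} therefore holds whenever its hypothesis holds at $t=0$. By Step~3, the same is true of \eqref{eq_star0} for almost every $\theta$.

Suppose that the type of such a $\theta$ has $\mu\neq\delta_0$, and hence $\lambda>0$. By Lemma~\ref{lm_dense}, there is a $v=\sum_ld_{o_l}$ with $v(0)>0>\int v\dd\mu$. If $\lambda<\infty$, the strengthened form of \eqref{eq_star0} gives $\lambda\int v\dd\mu\geq0$, a contradiction. If $\lambda=\infty$, shift the $o_l$ by rational constants that sum to zero, so that every $d_{o_l}$ has a negative integral. Then every $\theta_{o_l}$ is zero, and the strengthened form of \eqref{eq_star0} gives $0\geq1$.

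Thus $\mu=\delta_0$ almost surely, and $S$ is a refinement of $\LQRE_\nu$, where $\nu$ is the distribution of $\lambda$.

Conversely, $\LQRE_\nu$ clearly satisfies anonymity and expectation-monotonicity. Nonemptiness and marginal bracketing follow from the arguments in Appendix~\ref{ap_exist}, which do not need full support when every $\mu$ is $\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
By Proposition~\ref{pr_mixture}, $S$ is a refinement of some $\SRE_\nu$. Suppose $\nu$ is the point mass at $(\lambda,\mu)$. If $\lambda=\infty$, then $\mu(\{\pm\infty\})=0$ by Lemma~\ref{lm_extreme}. So $\SRE_\nu$ is an SRE whether $\lambda$ is finite or infinite. If $\nu$ is not a point mass, then $\SRE_\nu$ is a mixed Min-Max-Mean equilibrium, by Proposition~\ref{pr_collapse}.

Conversely, every SRE satisfies the three axioms, since bracketing implies marginal bracketing. Proposition~\ref{pr_exist} covers the mixed Min-Max-Mean equilibria.
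\end{proof}

\end{document}
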